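# Prophet Inequalities with Private Priors: Two-Stage Truthful EV Charging without Deposits or Subsidies

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Ju, Moura, and Sastry proposed a day-ahead market followed by a sequential real-time market for electric vehicle (EV) charging. They left day-ahead incentives open, and their welfare guarantee needs predictable valuations. We address both issues for risk-neutral EVs with independent, finitely supported valuations and a fixed arrival order. Each EV privately knows her own distribution, and the operator has no prior. We require ex-post individual rationality, no subsidy, and that truthfulness in both stages be an equilibrium for every profile of distributions.

We show that these requirements cost nothing in the worst case. The best achievable fraction of the hindsight-optimal welfare equals that of a planner who knows every distribution and observes each valuation on arrival. This holds for every finite downward-closed allocation problem with unrestricted valuations. Real-time truthfulness is Bayesian in general, and dominant-strategy when each agent has one option.

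For a station with $N$ ports and $T$ slots, let $z=\ln(4T+1)/N$. The best fraction is $1-\Theta(\sqrt z)$ for $z\le1$ and $\Theta(\ln(1+z)/z)$ for $z\ge1$. A posted-price mechanism attains both rates with real-time dominant strategies, in expectation over a hidden lottery when $z\ge1/9$. Our mechanisms make no firm reservations. Finally, as $z\to\infty$, every mechanism meeting the requirements obtains a vanishing fraction of the welfare on some instance where a fixed day-ahead schedule is almost optimal.

## I. Introduction

### A. Background

A charging station must often answer an EV before later EVs have arrived. Good answers require a forecast of demand, and drivers know their own plans better than the operator does.

Su et al. [1] introduced a two-period model in which EVs reveal information a day ahead. They showed that efficiency conflicts with other normative properties, and recommended a day-ahead Vickrey–Clarke–Groves (VCG) auction followed by posted prices with full refunds. Their efficiency bound is useful when the day-ahead allocation remains nearly optimal after uncertainty is resolved. Their incentive analysis treats the day-ahead outcome as given.

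This leaves a basic question. *How much welfare can a two-period market guarantee when demand is uncertain and EVs are strategic in both periods?*

The difficulty comes from refunds. A late EV would like to exaggerate her chance of coming, so that the operator saves capacity for her. The usual remedy is to charge her for that capacity. Ex-post individual rationality forbids such a charge if she turns out not to need it, and no subsidy forbids paying her for an accurate forecast.

### B. Mechanisms with Known Distributions

A *prophet inequality* compares an online policy with the hindsight optimum. For example, one half of the optimum is attainable under any matroid constraint [2]. Banihashem et al. [3] showed that online policies can be converted to posted prices without loss when the distributions are known.

For intervals of at most $L$ slots and capacity $N<\log L$, Chawla et al. [4] obtained competitive ratio $O\big(\frac{\log L}{N(\log\log L-\log N)}\big)$ with static anonymous prices. Extending Im and Wang [5], they proved a lower bound of $\Omega\big(\frac{\log L}{N\log\log L}\big)$. They also asked whether the trade-off extends to ratios near one. For arbitrary bundles of $T$ goods, capacity of order $\epsilon^{-2}\log T$ is sufficient and necessary for a $1-\epsilon$ fraction; see Ghuge et al. [6].

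Some of these guarantees survive when the operator has only samples [6], [7]. In each case, however, the distributions or samples come from a trusted source.

### C. Mechanisms with Reported Distributions

Dynamic VCG mechanisms elicit private distributions and implement the best policy [8], [9]. Singhal et al. [10] recently applied this approach to day-ahead electricity markets. Ma et al. [11] screen for reliability with no-show penalties. In these mechanisms an agent may end with negative utility.

Krähmer and Strausz [12] and Bergemann et al. [13] showed that ex-post participation constraints limit sequential screening by a revenue-maximizing seller. Our Lemma 1 is in the same spirit.

### D. Proposed Mechanisms

To our knowledge, optimal prophet inequalities have not previously been obtained with self-reported distributions, ex-post individual rationality, and no subsidy. For independent valuations and a fixed arrival order, we make three contributions. Proofs are in the Appendix.

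1. We show that private forecasts cause no worst-case loss in any finite downward-closed problem with unrestricted valuations (Theorem 1).
2. We determine the order of the optimal guarantee for every station size (Theorems 2 and 4). The mechanism satisfies every property of [1] except exact efficiency, with incentive compatibility taken in expectation. The converse closes the gap between the bounds of [4]. It also shows that, at large capacity, intervals have the same loss rate as arbitrary bundles.
3. We show that refunds prevent the operator from exploiting predictable demand when $N$ is small compared with $\log T$ (Theorem 3).

Several tools are borrowed. Scaling a VCG outcome by a fixed probability is due to Lavi and Swamy [14]. Equalizing service probabilities and simulating an offline optimum appear in [15], [16]. Our separation argument follows [17], and our monotone rearrangement follows [18]. The moving admission threshold adapts [19], thinning by the maximum load resembles [20], and hierarchical hard instances appear in [4], [5].

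*Remark 1.* Our mechanisms use the day-ahead market to collect forecasts. They reserve no sessions, so reservation awareness reduces to individual rationality. We do not treat reservations inherited from another market. The impossibility results cover mechanisms that do reserve sessions.

## II. System Model

### A. Formal Definitions

***Goods and allocations:*** There are $N$ ports and $T$ slots. A *session* is a set of consecutive slots, possibly empty. An allocation gives a session $x_i$ to each EV $i\in[n]$. It belongs to the feasible set $X$ if no slot lies in more than $N$ sessions.

***Consumers:*** EV $i$ has an arbitrary non-negative valuation $v_i$ on sessions, with $v_i(\emptyset)=0$. Her utility is $v_i(x_i)-p_i$, where $p_i$ is her total payment, and she is risk-neutral. In the day-ahead market she privately knows the distribution $F_i$ of $v_i$, called her *forecast*. Forecasts have finite support, and valuations are independent across EVs. EVs arrive in the fixed order $1,\dots,n$.

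***Benchmarks:*** The hindsight optimum is
$$\mathrm{OPT}(F)=\mathbb E\max_{x\in X}\sum_i v_i(x_i).$$
An *online policy* knows $F$ and irrevocably chooses $x_i$, possibly at random, after observing $v_1,\dots,v_i$. The largest expected welfare of an online policy is $\mathrm{ON}(F)$.

Throughout, we write
$$\lambda=\ln(4T+1),\qquad z=\frac\lambda N,\qquad \varphi(z)=\frac{\ln(1+z)}z.$$

### B. Two-Period Mechanism

A mechanism is a measurable, possibly randomized, procedure of the following form.

1. Each EV reports a forecast $\hat F_i$.
2. The operator may reserve sessions $x(0)$, charge payments $p(0)$, and send messages.
3. On arrival, EV $i$ bids a valuation $b_i$. The operator fixes $x_i$ and $p_i$ before seeing later bids.

The final allocation must be feasible for all reports, bids, and random choices.

### C. Normative Properties

The first property covers both periods.

**Definition 1.** A mechanism is *two-stage truthful* (TR) if the following holds for every $F$ and $i$. When every other EV $j$ reports $F_j$ and bids $v_j$, EV $i$ maximizes her expected utility by reporting $F_i$ and bidding $v_i$. A deviation may combine any report with any bid that depends on $F$, $v_i$, and her day-ahead message.

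The remaining properties are those of [1], extended to randomized mechanisms.

**Definition 2.** A mechanism is *incentive-compatible* (IC) if, for all reports and all bids of the others, bidding $v_i$ maximizes EV $i$'s utility in expectation over the operator's undisclosed random choices.

**Definition 3.** The following must hold for all reports, all bids of the others, and all random choices.

- *Individual rationality* (IR): bidding $v_i$ gives non-negative utility.
- *Reservation awareness* (RA): bidding $v_i$ gives utility at least $v_i(x_i(0))-p_i(0)$.
- *Budget balance* (BB): $\sum_i p_i\ge0$.
- *No subsidy* (NS): $p_i\ge0$ for every $i$.

A mechanism *guarantees* $c$ if its expected welfare under truthful play is at least $c\,\mathrm{OPT}(F)$ for every $F$.

### D. Simulated VCG Prices

Let $x^{VCG}(b)$ be a welfare-maximizing allocation for the bid profile $b$, with a fixed rule for ties. For each EV $i$, draw a separate independent sample $w_{-i}\sim\hat F_{-i}$. Her *price list* is
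$$h_i(S)=\max_{x\in X:\,x_i=\emptyset}\sum_{j\ne i}w_j(x_j)-\max_{x\in X:\,x_i=S}\sum_{j\ne i}w_j(x_j).$$
Her *request* at bid $b_i$ is $R_i(b_i)=x_i^{VCG}(b_i,w_{-i})$. The definitions give three facts.

- **(V1)** $R_i(b_i)$ maximizes $b_i(S)-h_i(S)$. Also, $0\le h_i(R_i(b_i))\le b_i(R_i(b_i))$.
- **(V2)** The joint law of $h_i$ and $R_i(\cdot)$ does not depend on $\hat F_i$. Neither does the function $u_i(v)=\mathbb E\max_S\{v(S)-h_i(S)\}$.
- **(V3)** If $b_i\sim\hat F_i$, then $(b_i,R_i(b_i))$ has the law of $(v_i,x_i^{VCG}(v))$ with $v\sim\hat F$. Hence
$$\sum_i\mathbb E\,b_i(R_i(b_i))=\mathrm{OPT}(\hat F),\qquad \sum_i\Pr[t\in R_i(b_i)]\le N\quad\text{for every slot }t.$$

An EV's report does not change her own prices. It does change the prices of earlier EVs, and thus the capacity they leave. Both of our mechanisms cancel this effect by serving each request with a probability that no report can change.

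### E. Outline

Table I summarizes the results. Section III gives the exact result, Section IV gives two impossibility results, and Section V adds real-time dominant strategies.

**Table I.** Both mechanisms also satisfy RA, IR, BB, and NS.

| Mechanism | Section | TR | IC | Guarantee |
|---|---|---|---|---|
| Scaled VCG | III | ✓ | with one option per agent | exactly $\inf_F \mathrm{ON}/\mathrm{OPT}$ |
| Any online policy, worst $n$ | IV-A | | | at most $1-\min\{1,\sqrt z\}/48$ and at most $64\varphi(z)$ |
| Posted-price | V | ✓ | ✓ | at least $\max\{1-3\sqrt z,\ \varphi(z)/10\}$ |

## III. Scaled VCG Mechanism

**Example 1.** Consider one port and one slot. Then $h_i$ is the largest sampled value of the other EVs. Suppose each EV before $i$ is offered the slot with probability exactly $1/2$, independently of her value and price. By (V3), the slot is free on $i$'s arrival with probability at least $1/2$. The operator computes this probability from the reports and discards the excess, so $i$ also receives an offer with probability $1/2$.

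An exaggerated forecast makes the slot free more often, but the operator discards that gain. The mechanism is therefore two-stage truthful and guarantees $1/2$.

The example extends beyond charging. An *environment* consists of $n$ agents in a known order, a finite option set $\mathbb T_i\ni\emptyset$ for each agent, and a feasible set $X\subseteq\prod_i\mathbb T_i$. We assume that $X$ is *downward-closed*: replacing any $x_i$ by $\emptyset$ preserves feasibility. Options that occur in no feasible allocation are deleted.

Valuations are arbitrary non-negative functions on $\mathbb T_i$ that vanish at $\emptyset$. Section II applies unchanged, apart from the statements about slots. Define
$$\rho^*=\inf_{F:\ \mathrm{OPT}(F)>0}\frac{\mathrm{ON}(F)}{\mathrm{OPT}(F)}.$$

**Theorem 1.** *In every environment, the following hold.*

*(a) Some mechanism satisfies TR, RA, IR, BB, and NS and guarantees $\rho^*$. No mechanism guarantees more.*

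*(b) If each agent has only one option other than $\emptyset$, the mechanism can be taken to use randomized sequential posted prices. In particular, it also satisfies IC.*

The proof constructs an online policy that gives every valuation exactly $\rho^*$ times its VCG lottery. Any online guarantee in such an environment therefore transfers to private forecasts. For example, part (b) and [2] give the guarantee $1/2$ for every matroid.

*Remark 2.* In part (a), an EV who learns the others' real-time bids might gain by deviating. Section V removes this limitation for charging stations. The proof also needs unrestricted valuations, so it does not transfer guarantees that hold only for a subclass such as submodular valuations.

## IV. Two Impossibility Results

### A. Sequential Arrival

The first result does not involve incentives.

**Theorem 2.** *For every $N$ and $T$, there are $n$ and $F$ with $\mathrm{OPT}(F)>0$ and*
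$$\frac{\mathrm{ON}(F)}{\mathrm{OPT}(F)}\le\min\Big\{1-\frac{\min\{1,\sqrt z\}}{48},\ 64\,\varphi(z)\Big\}.$$

In the main hard instances, short sessions are requested before long ones. At each length scale, the operator must either reject requests or leave an uneven load that longer sessions cannot fill.

### B. Predictable Demand

One may hope to do much better than the worst case when most demand is known in advance. The obstacle is that a mechanism cannot favor reliable EVs.

For a nonempty session $S$, a value $s>0$, and $q\in(0,1]$, define the forecast $F_{S,s,q}$ as follows. With probability $q$, the EV *shows up*, values $S$ at $s$, and values every other session at zero. Otherwise her valuation is zero.

**Lemma 1.** *Consider a mechanism satisfying TR, IR, and NS. Fix an EV, a session $S$, and the other forecasts. Let $\sigma(s,q)$ be the probability that she receives $S$ under truthful play, given that her forecast is $F_{S,s,q}$ and she shows up. For all but countably many $s$, $\sigma(s,q)$ does not depend on $q$. Moreover, for every $s$, misreporting only $q$ leaves her expected utility unchanged.*

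The day-ahead incentives in our mechanisms are weak, since an EV is indifferent among many reports. Lemma 1 shows that some such indifference is unavoidable.

**Example 2.** Consider one port and one slot. EV 1 has the sure value $1$. EV 2 has a large value $s$, outside the exceptional set of Lemma 1, and shows up with probability $q$. When she shows up, she is served with a probability $\sigma$ that does not depend on $q$.

At $q=1$, the welfare fraction is at most $\sigma+1/s$. For every $q$, EV 1 must be refused with probability at least $\sigma$, so the fraction is at most $1-\sigma+qs$. Hence about half of the welfare is lost either at $q=1$ or at very small $q$. A fixed schedule is nearly optimal in both cases.

With many slots, almost all of the welfare can be lost.

**Theorem 3.** *For every $N$ and $T$, there is an $n$ with the following property. For every mechanism for $n$ EVs that satisfies TR, IR, and NS, there is an $F$ with $\mathrm{OPT}(F)>0$ such that:*

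- *a fixed allocation, serving only EVs with deterministic valuations, has welfare at least $(1-64\varphi(z))\,\mathrm{OPT}(F)$;*
- *the mechanism has expected welfare at most $640\,\varphi(z)\,\mathrm{OPT}(F)$.*

The theorem is informative for large $z$. In that regime, these requirements rule out near-efficiency on all predictable instances. They also limit the guarantee to $O(\varphi(z))$ even against the weaker benchmark $\mathrm{ON}(F)$.

## V. Posted-Price Mechanism

### A. Interpretation

Each EV receives her price list in the day-ahead market. On arrival she is either admitted to the whole list or turned away. Admission does not depend on her bid, so she has no reason to request a less congested session.

A small station rarely has every session available. The operator therefore records requests in a *ledger* with a larger virtual capacity, and a lottery selects the requests that are actually served. We use the following result.

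**Kierstead–Trotter theorem [21].** *For every integer $B\ge1$, there is a deterministic online algorithm with the following property. Given any sequence of intervals that covers each point at most $B$ times, it colors each interval on arrival from $\{1,\dots,3B-2\}$ so that intersecting intervals receive different colors.*

### B. A General Posted-Price Mechanism

Fix $\theta,\kappa>0$ with $\kappa\theta\le e^\theta-1$, and set
$$a=\frac{\kappa\theta}{e^\theta-1},\qquad \delta=\frac{\min\{1,\theta(1+\kappa)\}}4,\qquad B=\Big\lfloor\kappa N+\frac\lambda\theta+1\Big\rfloor.$$

Given the reports, let $y_{it}=\Pr[t\in R_i(b_i)]$ for $b_i\sim\hat F_i$, where the probability includes the sample. Let $m_t(i)=\sum_{j\le i}y_{jt}$. Let $\ell_t(i)$ be the number of ledger entries from EVs $1,\dots,i$ that contain slot $t$.

We say that the *gate is open* for EV $i$ if
$$\ell_t(i-1)\le\kappa\,m_t(i-1)+\lambda/\theta\quad\text{for every slot }t.\tag{1}$$

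The mechanism proceeds as follows.

1. Collect the reports, draw the samples, and send $h_i$ to each EV $i$. If $B>N$, secretly choose $N$ of the $3B-2$ colors uniformly at random.
2. When EV $i$ bids $b_i$, toss a coin with success probability $a$. If it succeeds and the gate is open, enter $R_i(b_i)$ in the ledger. If $B>N$, color each nonempty entry by the Kierstead–Trotter algorithm.
3. If the request was entered, *admit* the EV with probability $(1-\delta)/\omega_i$. Here $\omega_i$ is the probability that her gate is open when the earlier bids are drawn from the reports. It averages over those bids, the samples, and the coins.
4. Serve an admitted request if $B\le N$ or if its color was chosen. A served EV receives $R_i(b_i)$ and pays its listed price. Every other EV receives nothing and pays nothing.

All coins are independent, and unserved entries stay in the ledger. We prove that $\omega_i\ge1-\delta$, so step 3 is well defined.

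### C. Efficiency Guarantee

**Theorem 4.** *The posted-price mechanism is feasible and satisfies TR, IC, RA, IR, BB, and NS.*

*(a) If $z<1/9$, then $\theta=\sqrt z$ and $\kappa=1-\sqrt z-1/N$ give the guarantee $1-3\sqrt z$. No colors are used, and truthful bidding is dominant for every outcome of the random choices.*

*(b) For every $z$, $\theta=\ln(1+z)$ and $\kappa=z/\theta$ give the guarantee $\varphi(z)/10$. Here IC holds in expectation over the chosen colors, so service outcomes must be hidden from later EVs.*

Theorems 2 and 4 together determine the optimal rates.

**Corollary 1.** *Let $\rho(N,T)$ be the supremum of the guarantees attainable for every $n$ under TR, IC, RA, IR, BB, and NS. With absolute implied constants,*
$$\rho(N,T)=\begin{cases}1-\Theta(\sqrt z),& z\le1,\\[2pt] \Theta\big(\ln(1+z)/z\big),& z\ge1.\end{cases}$$
*The same rates are optimal for a planner who knows $F$ and faces no incentive constraints.*

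*Remark 3.* If sessions have at most $L\le T$ slots, the planner's rates hold with $z=\ln(4L+1)/N$; see Appendix F. Theorem 1(a) attains these rates with private forecasts. We do not claim IC for this refinement.

## VI. Conclusions

With independent valuations and a fixed arrival order, a day-ahead market can replace the operator's prior without lowering the worst-case guarantee. It needs neither deposits nor subsidies. For charging stations, posted prices attain the optimal rates, which depend only on the ratio of $\log T$ to $N$. Refunds do have a cost on predictable instances, because reliable and unreliable EVs must be treated alike.

We have not optimized constants or addressed computation. It remains open whether Theorem 1(a) can be strengthened to IC, and whether an analogue holds for submodular valuations. Arrival orders that depend on the realized valuations are another natural next step.

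## Appendix

### A. Proof of Theorem 1

Under truthful play, a mechanism acts as an online policy for $F$. Hence no mechanism guarantees more than $\rho^*$.

**1) Scaling the VCG lotteries.** Fix $\hat F$, and let $V_i$ be the support of $\hat F_i$. An online policy for $\hat F$ defines a vector
$$y_i(v,S)=\Pr[x_i=S\mid v_i=v],\qquad i\in[n],\ v\in V_i,\ S\ne\emptyset.$$
The set $Y$ of these vectors is a polytope, since there are finitely many deterministic policies.

If $y\in Y$ and $0\le y'\le y$, then $y'\in Y$. Indeed, a policy can withhold an option with a probability depending on $(i,v,S)$ and continue as if it had been given. Downward closure keeps the outcome feasible.

Let $\bar y_i(v,S)=\Pr[R_i(v)=S]$. We claim that $\rho^*\bar y\in Y$.

Suppose not. Then $\rho^*\bar y$ lies outside the closed convex set of vectors dominated by a member of $Y$. A strictly separating functional must have non-negative coefficients. Writing them as $\hat F_i(v)f_i(v,S)$, we obtain
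$$\max_{y\in Y}\sum_{i,v,S}\hat F_i(v)f_i(v,S)\,y_i(v,S)<\rho^*\sum_{i,v,S}\hat F_i(v)f_i(v,S)\,\bar y_i(v,S).\tag{2}$$

Set $f_i(v,\emptyset)=0$, and let $G_i$ be the distribution of the valuation $f_i(v_i,\cdot)$ for $v_i\sim\hat F_i$. Any online policy for $G$ can be run while observing the $v_i$. Thus the left side of (2) is at least $\mathrm{ON}(G)$.

The sum on the right of (2) is the expected welfare of $x^{VCG}(v)$ under the valuations $f_i(v_i,\cdot)$. It is at most $\mathrm{OPT}(G)$. Hence $\mathrm{ON}(G)<\rho^*\mathrm{OPT}(G)$, contradicting the definition of $\rho^*$.

**2) Part (a).** Given the reports, run a finite mixture of deterministic policies with vector $\rho^*\bar y$. Make no day-ahead reservations or charges, and send no messages.

If agent $i$ bids $b\in V_i$ and receives $S\ne\emptyset$, charge her
$$\mathbb E[h_i(S)\mid R_i(b)=S].$$
If she receives $\emptyset$, charge nothing. If she bids outside $V_i$, give and charge nothing, and feed the policy an arbitrary element of $V_i$.

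By (V1), every payment lies between zero and the bid for the option received. This gives IR, NS, RA, and BB.

Suppose the other agents are truthful. Whatever agent $i$ reports, the earlier bids have the distributions for which the policy was built. A bid $b\in V_i$ therefore obtains $S\neq\emptyset$ with probability $\rho^*\bar y_i(b,S)$. With true valuation $v$, her expected utility is
$$\rho^*\,\mathbb E\big[v(R_i(b))-h_i(R_i(b))\big]\le\rho^*u_i(v),\tag{3}$$
with equality for $b=v$. A bid outside $V_i$ gives zero, which satisfies the same bound.

By (V2), the bound does not depend on her report, and truthful play attains it. This proves TR. By (V3), the expected welfare is $\rho^*\mathrm{OPT}(F)$.

**3) Part (b).** Valuations are now numbers. By (V1), the service probability $y_i(v)=\rho^*\bar y_i(v)$ is nondecreasing in $v$.

Let $A$ be the set of agents served before $i$ by the policy from step 1. It is independent of $v_i$. For each $A$ of positive probability, let $\alpha(A,v)$ be the conditional probability of serving $i$.

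Consider all $[0,1]$-valued matrices with the same row averages over $v$ and the same column averages over $A$ as $\alpha$. Replace $\alpha$ by one that minimizes $\mathbb E\,\alpha(A,v_i)^2$.

Every row of the minimizer is nondecreasing. To see this, suppose $v<v'$ and $\alpha(A,v)>\alpha(A,v')$. Since $y_i(v)\le y_i(v')$, some $A'$ has $\alpha(A',v)<\alpha(A',v')$. Move a small amount $\epsilon$ of joint service probability from each of $(A,v)$ and $(A',v')$ to $(A,v')$ and $(A',v)$, respectively. All averages are preserved, and the derivative of the objective at $\epsilon=0$ is
$$2\big[\alpha(A,v')-\alpha(A,v)+\alpha(A',v)-\alpha(A',v')\big]<0.$$
This contradicts minimality.

Make this replacement for every agent, and set $\alpha=0$ on sets $A$ of probability zero. The row averages are preserved, so by induction the law of the served set is unchanged at every step. A row is nonzero only if $A\cup\{i\}$ is feasible.

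Write the support as $v^1<\dots<v^m$. Let $y^k=y_i(v^k)$ and $P^k=\rho^*\mathbb E\,h_i(R_i(v^k))$, with $v^0=y^0=P^0=0$. By (V1),
$$v^{k-1}(y^k-y^{k-1})\le P^k-P^{k-1}\le v^k(y^k-y^{k-1}).$$
Choose $\tau^k\in[v^{k-1},v^k]$ with $P^k-P^{k-1}=\tau^k(y^k-y^{k-1})$.

In state $A$, post the price $\tau^1$ with probability $\alpha(A,v^1)$. For $k\ge2$, post $\tau^k$ with probability $\alpha(A,v^k)-\alpha(A,v^{k-1})$. Otherwise make no offer. A bid above the price accepts, and a bid below it declines. A bid equal to $\tau^k$ accepts exactly when it is at least $v^k$.

The bid $v^j$ accepts exactly the offers with $k\le j$, so these prices implement $\alpha$ and give the same welfare. IC, IR, NS, RA, and BB hold because the prices are non-negative and independent of the agent's bid.

When the others are truthful, the best expected utility of an agent with value $v$ is
$$\sum_k(y^k-y^{k-1})(v-\tau^k)^+=\max_{0\le j\le m}(vy^j-P^j)\le\rho^*u_i(v).$$
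The equality holds because $\tau^k$ is nondecreasing. The inequality is (3), and it is tight when $v$ lies in the reported support. TR follows as before. ∎

### B. Proof of Theorem 2

We use one moment bound. Let $Z$ be a sum of independent symmetric variables in $\{-1,0,1\}$ with total variance $s^2\ge1$. Then $\mathbb EZ^4\le s^2+3s^4\le4s^4$. Hölder's inequality gives $\mathbb E|Z|\ge s^3/\sqrt{\mathbb EZ^4}\ge s/2$. By symmetry,
$$\mathbb E|Z+\beta|\ge s/2\quad\text{for every }\beta\in\mathbb R.\tag{4}$$

**1) Tree instances.** Take a complete $d$-ary tree of height $K$ whose leaves, at level $0$, are the first $d^K\le T$ slots. Identify each node $u$ with the session formed by its leaves.

Each non-root node $u$ has EVs with forecasts $F_{u,|u|,q}$. EVs arrive in increasing order of level. We divide all welfare quantities on a tree by $d^K$.

For an online policy, define:

- $D_u$, the number of EVs at $u$ who show up;
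- $A_u\le D_u$, the number of those who receive $u$;
- $H_u=0$ at leaves, and $H_u=\max_c(H_c+A_c)$ over the children $c$ of any other node.

Thus $H_u$ is the peak load inside $u$ from lower levels. Let $\bar A_k$ and $\bar H_k$ be the expected averages over level $k$. The policy's welfare is $W=\sum_{k<K}\bar A_k$, and
$$\sum_{k<K}(\bar H_{k+1}-\bar H_k)=\bar H_K\le N.\tag{5}$$
The values $H_u$ at one level are jointly independent of the demands $D_u$ at that level, because they are determined earlier.

In hindsight, we can accept requests from the top level down while capacity remains. A slot with total demand $D$ then has load $\min\{N,D\}$. Suppose $\mathbb ED=N$ and $\operatorname{Var}D\le N$ at every slot. Since $\mathbb E(N-D)^+=\frac12\mathbb E|D-N|\le\sqrt N/2$,
$$N-\sqrt N/2\le\mathrm{OPT}\le N.\tag{6}$$

**2) The first bound.** Let $K=\min\{N,\lfloor\log_2T\rfloor\}$. Note that $\lambda\le(\lfloor\log_2T\rfloor+3)\ln2$.

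*Case $K\ge64$.* Take $d=2$, with $2N$ EVs per non-root node and $q=1/(2K)$. Then $\mu=\mathbb ED_u=N/K\ge1$, and (6) applies.

For a node $u$ with children $1$ and $2$, the triangle inequality gives
$$\begin{aligned}H_u&=\tfrac12\sum_{c=1,2}(H_c+A_c)+\tfrac12\,|H_1-H_2+A_1-A_2|\\&\ge\tfrac12\sum_{c=1,2}(H_c+2A_c-D_c)+\tfrac12\,|H_1-H_2+D_1-D_2|.\end{aligned}$$
The variance of $D_1-D_2$ is at least $\mu$. Applying (4) conditionally on $H_1-H_2$ gives
$$\bar H_{k+1}-\bar H_k\ge2\bar A_k-\mu+\sqrt\mu/4.$$
Summing and using (5), we obtain $W\le N-\sqrt{NK}/8$.

By (6) and $K\ge64$, the relative loss is at least $\sqrt{K/N}/16$. In this case $K\ge\min\{N,\lambda\}$, so the loss is at least $\min\{1,\sqrt z\}/16$.

*Case $K<64$.* Now $\min\{N,\lambda\}\le64$, so $\min\{1,\sqrt z\}\le8/\sqrt N$. We use a standard one-slot instance; compare [22].

First, $N$ EVs with sure value $1$ arrive. Then $N$ EVs arrive, each with value $2$ with probability $1/2$ and value zero otherwise. If $D$ of the latter show up, the hindsight welfare is $N+D$, with mean $3N/2$.

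A policy that keeps $j$ ports for the second group obtains at most $N-j+2\min\{D,j\}$. It therefore loses at least $|D-j|$. Since $j$ is independent of $D$, applying (4) to $2D-N$ bounds the expected loss below by $\sqrt N/4$. The relative loss is at least
$$\frac1{6\sqrt N}\ge\frac{\min\{1,\sqrt z\}}{48}.$$

**3) The second bound.**

**Lemma 2.** *Suppose the $D_u$ are independent, take values in $\{0,1\}$, and have means at most $\nu>0$. Then every online policy has $W\le3\nu N+K/(4d)$.*

*Proof.* Fix a non-leaf node $u$, and let $c$ range over its children. Define
$$H^*=\max_cH_c,\quad J=\{c:H_c<H^*\},\quad \Delta=H_u-\frac1d\sum_cH_c,\quad \bar D=\frac1d\sum_cD_c.$$
Loads are integers, so $\Delta\ge|J|/d$. If $H_u=H^*$, only children in $J$ can have $A_c=1$. If $H_u>H^*$, then $\Delta\ge1$. In both cases,
$$\frac1d\sum_cA_c\le\frac1d\sum_{c\in J}D_c+2\nu\Delta+(\bar D-2\nu)^+.$$

The set $J$ is independent of the $D_c$, so the first term on the right has mean at most $\nu\,\mathbb E\Delta$.

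For the last term, apply $(x-\nu)^+\le x^2/(4\nu)$ to $x=\bar D-\mathbb E\bar D$. Since $\mathbb E\bar D\le\nu$ and $\operatorname{Var}\bar D\le\nu/d$, that term has mean at most $1/(4d)$.

Hence $\bar A_k\le3\nu(\bar H_{k+1}-\bar H_k)+1/(4d)$. Sum over $k$ and use (5). ∎

Let $r$ be the largest positive integer with $r^{3Nr}\le T$. Maximality and $\lambda\le\ln T+2$ give
$$z<z':=3(r+1)\ln(r+1)+2.$$
The function $\varphi$ is decreasing, and $\ln(1+z')\ge\max\{1,\ln(r+1)\}$. Thus $1/\varphi(z)\le3(r+1)+2\le8r$, that is,
$$1/r\le8\varphi(z).\tag{7}$$

If $r=1$, the second bound is trivial. Otherwise, take $d=r^3$ and $K=Nr$, with one EV per non-root node and $q=1/r$. Lemma 2 gives $W\le4N/r$, and (6) gives $\mathrm{OPT}\ge N/2$. The ratio is at most $8/r\le64\varphi(z)$.

Choosing the instance with the smaller bound proves the theorem. ∎

### C. Proof of Lemma 1

Let $P(s,q)$ be the EV's expected total payment when she reports $F_{S,s,q}$, shows up, and bids truthfully. Let $U(s,q)=s\,\sigma(s,q)-P(s,q)$.

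If her valuation is zero and she bids zero, then IR and NS force her payment to be zero after any report. Her truthful expected utility is therefore $q\,U(s,q)$.

She could instead report $F_{S,s',q'}$, bid $s'$ for $S$ when she shows up, and bid zero otherwise. This gives her $q\,[s\,\sigma(s',q')-P(s',q')]$. By TR,
$$U(s,q)\ge U(s',q')+(s-s')\,\sigma(s',q').\tag{8}$$

Setting $s=s'$ and exchanging $q$ and $q'$ shows that $U$ does not depend on $q$. This proves the indifference claim.

By (8), $U$ is a convex function of $s$, and every $\sigma(s,q)$ is a subgradient at $s$. A convex function on an interval has a unique subgradient at all but countably many points. ∎

### D. Proof of Theorem 3

Take $r$ as in (7). If $r=1$, both claims are trivial, so assume $r\ge2$. Use the tree with $d=r^3$, $K=Nr$, and one EV per non-root node.

We choose the forecast profile at random. Independently for each node $u$, draw $s_u$ uniformly from $[1,2]$. Independently of $s_u$, let the EV be *sure* ($q_u=1$) with probability $1/r$ and *unsure* ($q_u=1/r^2$) otherwise. Her forecast is $F_{u,\,s_u|u|,\,q_u}$.

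Let $\sigma_u$ be her service probability given the profile and given that she shows up. By Lemma 1, changing only $q_u$ almost surely leaves $\sigma_u$ unchanged. Define
$$Q=d^{-K}\sum_u\mathbb E\big[s_u|u|\,\sigma_u\big].$$
Averaged over profiles, the sure EVs contribute welfare $Q/r$, and the unsure EVs contribute $(1-1/r)Q/r^2$.

For a fixed profile, the bids of sure EVs are constants. Ignoring their sessions leaves an online policy for the unsure EVs. Lemma 2 with $\nu=1/r^2$, together with $s_u\le2$, bounds its welfare by
$$2\Big(\frac{3N}{r^2}+\frac N{4r^2}\Big)=\frac{13N}{2r^2}.$$
Hence $Q\le13N$. The mechanism's expected welfare $M(F)$ therefore satisfies
$$\mathbb E\,M(F)\le Q\Big(\frac1r+\frac1{r^2}\Big)\le\frac{20N}r.$$

Let $W_0(F)$ be the largest welfare of an allocation to sure EVs. The number of sure EVs covering a slot has mean $N$ and variance at most $N$. The argument for (6) gives $\mathbb E\,W_0(F)\ge N/2$.

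It follows that $\mathbb E[W_0(F)-rM(F)/80]\ge N/4$. Fix a profile with
$$W_0(F)\ge\frac N4+\frac{rM(F)}{80}.$$
For this profile, (7) gives
$$M(F)\le\frac{80}rW_0(F)\le640\,\varphi(z)\,\mathrm{OPT}(F).$$

The total expected value of all unsure EVs is at most $2K/r^2=2N/r\le8W_0(F)/r$. Thus $\mathrm{OPT}(F)\le(1+8/r)W_0(F)$. By (7), $W_0(F)\ge(1-64\varphi(z))\,\mathrm{OPT}(F)$. ∎

### E. Proof of Theorem 4

**1) Feasibility.** Fix a slot $t$, and let $G_j=\ell_t(j)-\kappa m_t(j)$, with $G_0=0$. This quantity can increase only through a ledger entry containing $t$. By (1), such an entry requires $G_{j-1}\le\lambda/\theta$. Hence, for all bids,
$$G_j\le1+\lambda/\theta\quad\text{for every }j.\tag{9}$$
By (V3), $m_t(j)\le N$, so the ledger covers each slot at most $B$ times.

If $B\le N$, the allocation is feasible. Otherwise, sessions of one color are disjoint and only $N$ colors are served, so it is again feasible.

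**2) The gate is usually open.** Fix any reports, and draw the bids from them. Let $\xi_j$ indicate that EV $j$'s first coin succeeds and $t\in R_j(b_j)$. The $\xi_j$ are independent, with means $ay_{jt}$.

Set $\eta_j=\xi_j-\kappa y_{jt}$. Then $\eta_j\ge-\kappa$ and $G_j-G_{j-1}\le\eta_j$. By the choice of $a$,
$$\mathbb E\,e^{\theta\eta_j}\le\exp\big(ay_{jt}(e^\theta-1)-\theta\kappa y_{jt}\big)=1.$$

Fix $i$ and sum backward in time. Let $\Sigma_0=0$ and $\Sigma_k=\eta_{i-1}+\dots+\eta_{i-k}$ for $1\le k\le i-1$. Then $e^{\theta\Sigma_k}$ is a supermartingale.

Let $\tau$ be the first $k$ with $\Sigma_k\le-1$, or $i-1$ if there is none. We always have $\Sigma_\tau\ge-1-\kappa$.

Suppose slot $t$ violates (1), so that $G_{i-1}>\lambda/\theta$. By (9), every $k$ satisfies
$$\Sigma_k\ge G_{i-1}-G_{i-1-k}>-1.$$
Thus $\tau=i-1$, and $\Sigma_\tau\ge G_{i-1}>\lambda/\theta$.

Let $\pi$ be the probability of this violation, and let $\zeta=e^{-\theta(1+\kappa)}$. Optional stopping gives
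$$1\ge\mathbb E\,e^{\theta\Sigma_\tau}\ge\pi e^\lambda+(1-\pi)\zeta.$$
Therefore
$$\pi\le\frac{1-\zeta}{e^\lambda-1}\le\frac{\min\{1,\theta(1+\kappa)\}}{4T}=\frac\delta T.\tag{10}$$
A union bound over slots gives $\omega_i\ge1-\delta$.

**3) Real-time properties.** Let $\gamma=1$ if $B\le N$, and $\gamma=N/(3B-2)$ otherwise.

Fix the reports, the other bids, and all random choices except the chosen colors. Whether EV $i$ is admitted does not depend on $b_i$. The ledger and its coloring do not depend on which colors were chosen. So any nonempty request of an admitted EV is served with probability exactly $\gamma$.

Her expected utility is therefore zero if she is not admitted, and otherwise
$$\gamma\big[v_i(R_i(b_i))-h_i(R_i(b_i))\big].$$
By (V1), bidding $v_i$ maximizes it. This proves IC, and no averaging is needed when $B\le N$.

Fact (V1) also gives IR, NS, and BB. RA follows because nothing is reserved or charged in the day-ahead market.

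**4) Two-stage truthfulness and welfare.** Suppose the other EVs are truthful, and let EV $i$ make any report. The operator draws all samples from the reports, and the earlier bids follow their reported distributions. Thus the ledger before $i$ has exactly the law used to define $\omega_i$.

Given the reports, this ledger is independent of $v_i$ and of the sample defining $h_i$. She is therefore admitted with probability
$$a\,\omega_i\cdot\frac{1-\delta}{\omega_i}=a(1-\delta),$$
independently of her valuation, prices, and request.

Let $c=a(1-\delta)\gamma$. Her expected utility is at most $c\,\mathbb E\,u_i(v_i)$, with equality when she bids truthfully. By (V2), this quantity does not depend on her report, which proves TR. By (V3), truthful play gives welfare $c\,\mathrm{OPT}(F)$.

**5) Parameters.** In part (a), $\lambda>1$ gives $1/N\le z\le\sqrt z$. Hence $1>\kappa\ge1-2\sqrt z>0$. Since $\lambda/\theta=N\sqrt z$, we have $B=N$ and $\gamma=1$. Using $\theta/(e^\theta-1)\ge1-\theta/2$ and $\delta\le\theta/2$,
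$$c\ge(1-2\sqrt z)(1-\sqrt z/2)^2\ge1-3\sqrt z.$$

In part (b), $a=1$ and $\kappa N=\lambda/\theta\ge N\ge1$. Thus $B=\lfloor1+2\lambda/\theta\rfloor>N$, and $3B-2\le7\lambda/\theta$. Since $\delta\le1/4$,
$$c\ge\frac34\cdot\frac{N\theta}{7\lambda}=\frac3{28}\,\varphi(z)\ge\frac{\varphi(z)}{10}.\qquad∎$$

### F. Sessions of Bounded Length

Suppose every session has at most $L$ slots, and redefine $\lambda=\ln(4L+1)$. The instances of Theorem 2 for horizon $L$ fit in the first $L$ slots. This gives the upper bounds on the planner's guarantee.

For the lower bounds, the planner runs the procedure of Section V-B on the true forecasts and valuations, with two changes. It tests (1) only at the slots of the request, and it admits every entered request.

Both (9) and the inequality $G_j-G_{j-1}\le\eta_j$ still hold. The proof of (10) therefore bounds the violation probability of each slot by $\delta/L$.

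An EV's valuation and request are independent of the earlier ledger, and the request has at most $L$ slots. Conditional on her valuation and request, she is served with probability at least $a(1-\delta)\gamma$. Fact (V3) and step 5 of Appendix E now give the same guarantees with $z=\ln(4L+1)/N$. ∎
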